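# Smoothness of the optimal trajectory of a moving service facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Weber problem asks for a trajectory minimizing a weighted sum of $L^p$ distances to finitely many demand trajectories. For $p=2$ the solution is as smooth as the demands. We determine how far this property extends to $1<p<\infty$, $p\ne2$. The Sobolev class $W^{s,q}$ passes from the demands to the solution in every instance if and only if $s<1+1/q$ or $(s,q)\in\{(2,1),(1,\infty)\}$. Smoother demands, even $C^\infty$ ones, gain only the rest of the line $s=1+1/q$. Thus $C^\infty$ demands give an absolutely continuous velocity, but for every modulus of continuity we construct three such demands, with equal weights, whose optimal velocity violates it. For analytic demands the sharp Hölder order of the solution is $1+|p-2|$, unless $p$ is an even integer. The main tool is a representation of the weighted $p$-mean as a difference of two convex Lipschitz functions.

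**Key words:** Location, Dynamic Weber problem, Sobolev spaces, DC functions

## 1 Introduction

A route proposed by a location model is useful only if a vehicle can follow it. Once the facility is allowed to move, its velocity and acceleration therefore become part of the problem. In this paper we study them for the Dynamic Weber problem, in which the demands and the facility are functions of time and distances are measured in $L^p$.

This model is due to Puerto and Rodríguez-Chía (1999), who extended Weiszfeld's algorithm to it and later treated more general objectives (Puerto and Rodríguez-Chía (2006)). They observe that for $p=2$ the solution is an affine combination of the demands, and so shares their smoothness. They also conclude that regularity passes to the solution for the other exponents they consider, and give $W^{1,p}$ as an instance. The statement for $W^{1,p}$ is true, although it needs a different proof (see Remark 3.1). We are not aware of any earlier result on higher derivatives for $p\neq2$.

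Our aim is to find where this principle stops. For $1<p<\infty$, $p\ne2$, and finitely many demands, we decide for all $\bar s\ge s>0$ and $1\le q\le\infty$ whether demands in $W^{\bar s,q}$ force the solution into $W^{s,q}$ (Theorem 5.2). The barrier is $s=1+1/q$. An integrable acceleration is inherited, whereas even $C^\infty$ demands do not ensure an acceleration in any $L^q$ with $q>1$. Analytic demands pass this barrier, and for them we find the exact Hölder order (Theorem 5.3).

Several related questions appear in the literature. Bespamyatnikh et al. (2000) and Durocher and Kirkpatrick (2009) study facilities that solve or approximate a static problem at each instant. In that setting the exact Euclidean median can even jump. The closest analytic results concern composition operators. Bourdaud and Meyer (1991) and Oswald (1992) show that $u\mapsto|u|$ acts on Besov spaces of order $0<s<1+1/q$. Savaré (1996) treats bounded Hessians by means of convexity, and Bourdaud et al. (2006) use generalized variation at the limiting order. These results concern functions of one scalar, and their ideas guide Sections 5.1 and 5.2.

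Two features of our problem require new arguments. First, the solution is an implicit function of all the demands, and for $p<2$ its singularities are nested at several scales. We prove that this function is nevertheless a difference of convex functions. Second, it creates no corners, unlike $|u|$, and this changes the answer on the limiting line. Our counterexamples use sums of shrinking bumps, a device familiar from the work of Glaeser (1963) and Bony et al. (2006) on square roots of smooth functions.

Section 2 fixes the model and the function spaces. Section 3 reduces the question to a mean of real numbers, and Section 4 proves two properties of that mean. Section 5 contains the regularity theorems and the examples. Some conclusions close the paper.

## 2 The model

Let $I$ be a bounded open interval, $N\ge1$ and $1<p<\infty$. The space $Y_p=L^p(I,\mathbb R^N)$ carries the norm given by $\|x\|_p^p=\sum_{k=1}^N\int_I|x_k|^p$. Given demands $A=\{a_1,\dots,a_n\}\subset Y_p$ and weights $\omega_i>0$, the problem is

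$$\min_{x\in Y_p}F_p(x)=\sum_{i=1}^n\omega_i\|x-a_i\|_p. \tag{$1_p$}$$

A solution exists. It is unique if the demands do not lie on one line of $Y_p$, since $F_p$ is then strictly convex (Puerto and Rodríguez-Chía (1999), Section 2).

For integer $s$, $W^{s,q}$ is the usual Sobolev space. For $s=k+\sigma$ with $0<\sigma<1$ and $q<\infty$, it consists of the $u\in W^{k,q}$ with $[u^{(k)}]_{\sigma,q,I}<\infty$, where

$$[w]_{\sigma,q,J}^q=\int_J\int_J\frac{|w(t)-w(\tau)|^q}{|t-\tau|^{1+\sigma q}}\,dt\,d\tau .$$

For $q=\infty$ it is the Hölder class $C^{k,\sigma}(\bar I)$. We put $W^{\infty,q}=C^\infty(\bar I)$, and we choose continuous representatives whenever they exist. The following facts are standard (Triebel (1983), Di Nezza et al. (2012)).

**(S1)** The spaces $W^{s,q}(I)$ decrease as $s$ increases. Each element extends to a compactly supported element of $W^{s,q}(\mathbb R)$.

**(S2)** If $s>1+1/q$, the elements of $W^{s,q}(I)$ have a Hölder continuous derivative. If $q<\infty$ and $1/q<\sigma<1$, then $\operatorname{osc}_Jw\le C|J|^{\sigma-1/q}[w]_{\sigma,q,J}$ for every bounded interval $J$.

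**(S3)** For $1<s<2$ and $q<\infty$, a function $x\in L^q(\mathbb R)$ lies in $W^{s,q}(\mathbb R)$ if and only if

$$\int_0^1\int_{\mathbb R}|x(t+h)-2x(t)+x(t-h)|^q\,dt\,\frac{dh}{h^{1+sq}}<\infty .$$

We write $\Delta_hw=w(\cdot+h)-w$ and $y_\pm=\max\{\pm y,0\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The letter $C$ denotes constants that may change from line to line.

## 3 The weighted $p$-mean

Put $\theta=p-1$ and $\phi(y)=\operatorname{sgn}(y)|y|^\theta$. Given $\lambda_1,\dots,\lambda_n>0$, the *weighted $p$-mean* $M(u)$ of $u\in\mathbb R^n$ is the unique root $x$ of

$$\sum_{i=1}^n\lambda_i\phi(x-u_i)=0 .$$

It is nondecreasing in each $u_i$, and $M(cu+d\mathbf 1)=cM(u)+d$ for all real $c,d$. Consequently

$$|M(u)-M(v)|\le|u-v|_\infty. \tag{2}$$

By the implicit function theorem, $M$ is $C^\infty$ near every $u$ such that $M(u)\ne u_i$ for all $i$.

The next statement is the optimality condition of Puerto and Rodríguez-Chía (1999).

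**Proposition 3.1.** *A function $x\in Y_p\setminus A$ solves $(1_p)$ if and only if*

$$x_k(t)=M\big(a_{1k}(t),\dots,a_{nk}(t)\big)\quad\text{a.e.},\qquad k=1,\dots,N,$$

*where $M$ has the weights $\lambda_i=\omega_i\|x-a_i\|_p^{1-p}$.*

**Proof:** The convex function $F_p$ is Gateaux differentiable at $x$. The $k$-th component of its gradient is $\sum_i\lambda_i\phi(x_k-a_{ik})$. □

The weights $\lambda_i$ depend on the solution, but not on time. A solution belonging to $A$ is trivially as smooth as the demands. By (S1), a regularity theorem for $(1_p)$ therefore follows from the same theorem for $x=M\circ u$, with fixed weights and a compactly supported curve $u:\mathbb R\to\mathbb R^n$. For $p=2$ the mean is linear, so **from now on $p\ne2$**.

*Remark 3.1.* Regularity cannot be obtained by following the iterates of Weiszfeld's dynamic algorithm. Let $1<p<2$ and $I=(0,1/2)$. Take the constant demands $(0,0)$, $(1,0)$, $(0,1)$ and the starting function $x^0(t)=(t,1/4)$. Both coordinates of every iterate lie in $(0,1)$, so no iterate is singular. The iteration formula for the first coordinate reads

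$$\frac{x_1^{j+1}}{1-x_1^{j+1}}=c_j\Big(\frac{x_1^j}{1-x_1^j}\Big)^{2-p}$$

with constants $c_j>0$. Hence $(x_1^j)'(t)$ has exact order $t^{(2-p)^j-1}$ at $0$, and $x^j\notin W^{1,p}$ as soon as $(2-p)^j\le1-1/p$. Thus Lemma 5.3 of Puerto and Rodríguez-Chía (1999), which asserts that the iterates remain in $W^{1,p}$, does not hold as stated. We make no use of the algorithm below.

## 4 Properties of the weighted $p$-mean

In this section the weights are fixed, and constants may depend on them and on $p$. Our first property is that, along a line, $M$ is nearly affine at every scale far from those of the residuals $M(u)-u_i$. Define

$$\alpha=\min\{1,\theta\},\qquad\beta=\min\{1,|\theta-1|\},\qquad e(\rho)=\min\{\rho^\alpha,\rho^{-\beta}\},\qquad e(0)=0 .$$

**Proposition 4.1.** *Let $u,v\in\mathbb R^n$, $|v|_\infty\le1$, $h>0$ and $r_i=M(u)-u_i$. There is $\xi\in\mathbb R$ such that*

$$|M(u+\tau v)-M(u)-\xi\tau|\le Ch\sum_ie(|r_i|/h)\qquad\text{for }|\tau|\le h,$$

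*where $C$ does not depend on $u,v,h$.*

**Proof:** By scaling and translation we may take $h=1$ and $M(u)=0$. Put $E=\sum_ie(|r_i|)$, $y=M(u+\tau v)$ and $y_i=y-\tau v_i$. Then $|y|\le1$, $|y_i|\le2$ and

$$\sum_i\lambda_i\big[\phi(r_i+y_i)-\phi(r_i)\big]=0. \tag{3}$$

Let $S=\{i:|r_i|\le4\}$. We have $|r_i|^\alpha\le16E$ for $i\in S$, and $|r_i|^{-\beta}\le E$ for $i\notin S$. Three cases cover all possibilities.

1. *$S$ contains every index.* By (2), $|y-\tau M(v)|\le\max_i|r_i|\le CE$.

2. *$\theta<1$ and $S\ne\emptyset$.* For $i\in S$ the bracket in (3) differs from $\phi(y_i)$ by at most $3|r_i|^\theta$. For $i\notin S$ it is $O(|r_i|^{\theta-1})$. Hence
$$\Big|\sum_{i\in S}\lambda_i\phi(y-\tau v_i)\Big|\le CE .$$
As a function of $y\in[-1,1]$, this sum has slope at least $\theta2^{\theta-1}\min_i\lambda_i$. It vanishes at $\tau\xi$, where $\xi$ is the weighted $p$-mean of $(v_i)_{i\in S}$. Thus $|y-\tau\xi|\le CE$.

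3. *Some index is outside $S$, and either $\theta>1$ or $S=\emptyset$.* For $i\notin S$ put $w_i=\lambda_i\phi'(r_i)$, and let $W=\sum_{i\notin S}w_i$. By Taylor's formula the corresponding terms of (3) equal $w_i(y_i+O(1/|r_i|))$. The terms with $i\in S$ are bounded. They occur only if $\theta>1$, and then $1/W\le CE$. Dividing (3) by $W$ gives the claim with $\xi=\sum_{i\notin S}w_iv_i/W$. □

For a function $x$ of time we write

$$D(t,h)=\frac{|x(t+h)-2x(t)+x(t-h)|}{h}.$$

**Corollary 4.1.** *Let $u$ be a $C^1$ curve with $|u'|_\infty\le1$, and let $x=M\circ u$ and $r_i=x-u_i$. If $|t-\tau|\le3h$, then*

$$D(t,h)\le C\Big(\operatorname{osc}_{[\tau-4h,\tau+4h]}u'+\sum_ie\big(|r_i(\tau)|/h\big)\Big). \tag{4}$$

**Proof:** Replace $u$ by its tangent line at $\tau$ and estimate the error by (2). Then apply Proposition 4.1 at the scale $4h$, using $e(\rho/4)\le4e(\rho)$. □

The second property requires some terminology.

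**Definition 4.1.** *A function $K$ is a control of $f$ on a convex set if $K+f$ and $K-f$ are convex there. A function on an open subset of $\mathbb R^d$ is DC if it has a control on a neighbourhood of each point.*

We use three results of Hartman (1959). Functions of class $C^2$ are DC. Compositions of maps with DC components are DC, and hence so are sums and products. A DC function on $\mathbb R^d$ has a control on all of $\mathbb R^d$.

We also recall that a convex $L$-Lipschitz function $P$ on a convex set $\Gamma$ has a convex $L$-Lipschitz extension to the whole space, namely $u\mapsto\inf_{w\in\Gamma}\{P(w)+L|u-w|\}$.

The next two lemmas belong to the general calculus of DC functions, and we prove them in the form we need. The control function argument in the second comes from Veselý and Zajíček (1989).

**Lemma 4.1.** *Let $f:\mathbb R^d\to\mathbb R$ be positively homogeneous of degree one and DC on $\mathbb R^d\setminus\{0\}$. Then $f$ is a difference of two convex Lipschitz functions on $\mathbb R^d$.*

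**Proof:** The case $d=1$ is clear, so let $d\geq2$. By a finite smooth partition of unity on the sphere and rotations, we may suppose that $f$ vanishes outside the cone $\Gamma_1=\{(y,z):|y|\le z\}$, where $y\in\mathbb R^{d-1}$.

Let $K$ be a control of $f(\cdot,1)$. The perspective of a convex function is convex, so $\tilde K(y,z)=zK(y/z)$ is a control of $f$ on $\Gamma_2=\{|y|<2z\}$. It is convex and Lipschitz on $\Gamma_2$, and we extend it to a convex Lipschitz function on $\mathbb R^d$.

The functions $\tilde K\pm f$ are locally convex on $\Gamma_2$ and on the complement of $\Gamma_1$. They are therefore convex on every segment missing the origin, and by continuity on every segment. Having linear growth, they are Lipschitz. □

**Lemma 4.2.** *Let $x(\cdot)$ be a continuous real function with $x(u)=T(x(u),u)$ near $u^0$. Suppose that near $(x(u^0),u^0)$ the function $T$ has a control $K$, and that $T$ and $K$ are $\frac14$-Lipschitz in their first variable. Then $x(\cdot)$ is DC near $u^0$.*

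**Proof:** Take $u^1,u^2$ near $u^0$, with midpoint $\bar u$. Put $x^j=x(u^j)$, $\bar x=(x^1+x^2)/2$, $\delta=\bar x-x(\bar u)$ and $k(u)=K(x(u),u)$. Then

$$\begin{aligned}|\delta|&\le\Big|\tfrac12\sum_jT(x^j,u^j)-T(\bar x,\bar u)\Big|+\tfrac14|\delta|\\&\le\tfrac12\sum_jK(x^j,u^j)-K(\bar x,\bar u)+\tfrac14|\delta|\\&\le\tfrac12\sum_jk(u^j)-k(\bar u)+\tfrac12|\delta| .\end{aligned}$$

Hence the continuous functions $2k\pm x$ are midpoint convex, and so convex. □

**Theorem 4.1.** *The weighted $p$-mean can be written as $M=P_1-P_2$, with $P_1$ and $P_2$ convex and Lipschitz on $\mathbb R^n$.*

**Proof:** We have $M(u)=u_n+M(u_1-u_n,\dots,u_{n-1}-u_n,0)$. By Lemma 4.1 it is enough to prove that $M$ is DC outside the diagonal $\mathbb R\mathbf 1$.

*Case $p>2$.* The function $H(x,u)=\sum_i\lambda_i\phi(x-u_i)$ has the control $K_0=\sum_i\lambda_i|x-u_i|^\theta$, and both are $C^1$. If $u^0$ is not diagonal, then $c=\partial_xH(M(u^0),u^0)>0$. Apply Lemma 4.2 to $T=x-H/c$, taking for $K$ the function $K_0/c$ minus its tangent affine function at $(M(u^0),u^0)$.

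*Case $p<2$.* Here $\phi$ is not Lipschitz, and we prove a stronger statement by induction. Let $R(u,g)$ be the root $x$ of

$$\sum_{i=1}^n\lambda_i\phi(x-u_i)=g .$$

It is continuous, $M=R(\cdot,0)$, and

$$R(u+d\mathbf 1,g)=R(u,g)+d,\qquad R(\rho u,\rho^\theta g)=\rho R(u,g)\quad(\rho>0). \tag{5}$$

We claim that $R$ is DC on $\mathbb R^{n+1}$ for all positive weights. For $n=1$ we have $R=u_1+\phi^{-1}(g/\lambda_1)$, which is DC because $1/\theta>1$. Let $n\ge2$, and assume the claim for fewer than $n$ numbers.

*Step 1: points outside $Z=\mathbb R\mathbf 1\times\{0\}$.* Let $(u^0,g^0)\notin Z$. After a translation, $R(u^0,g^0)=0$. The set $S=\{i:u_i^0=0\}$ is then a proper subset of the indices. If it is empty, $R$ is smooth near the point. Otherwise $x=R(u,g)$ satisfies

$$x=T(x,u,g):=R_S\big(u_S,G(x,u,g)\big),\qquad G=g-\sum_{i\notin S}\lambda_i\phi(x-u_i),$$

where $R_S$ is formed with the indices in $S$. At the base point $(0,u^0,g^0)$ we have $u_S=0$ and $G=0$. On a neighbourhood of it, $G$ is smooth and $|\partial_xG|\le B$ for some $B$.

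By induction $R_S$ has a global control $K_S$. Both functions are $L$-Lipschitz on the unit cube, for some $L$. By (5), for every $\rho>0$ the function

$$K^\rho(b,g)=\rho K_S(b/\rho,g/\rho^\theta)$$

is also a control of $R_S$. On the box $|b|_\infty\le\rho$, $|g|\le\rho^\theta$, both $R_S$ and $K^\rho$ are Lipschitz in $g$ with constant $L\rho^{1-\theta}$. Fix $\rho$ with $BL\rho^{1-\theta}\le1/8$, and shrink the neighbourhood so that $(u_S,G)$ stays in the box.

The value of $G$ at the midpoint of two points differs from the average of its two values by at most a constant times their squared distance. The functions $K^\rho\pm R_S$ are convex, and Lipschitz in $g$. It follows that, for large $C$,

$$K=K^\rho(u_S,G)+C\,|(x,u-u^0,g-g^0)|^2$$

is a control of $T$. On a smaller neighbourhood, $T$ and $K$ are $\frac14$-Lipschitz in $x$. Lemma 4.2 shows that $R$ is DC near $(u^0,g^0)$.

*Step 2: a homogeneous change of variables.* By (5) it remains to treat $R^0(b,g)=R((b,0),g)$ near the origin, where $b\in\mathbb R^{n-1}$. Define

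$$f(b,w)=R^0\big(b,\;w\max\{|b|,|w|\}^{\theta-1}\big),\qquad f(0,0)=0 .$$

This function is positively homogeneous of degree one. By Step 1 it is DC outside the origin, and by Lemma 4.1 it is DC everywhere. Inverting the change of variables gives

$$R^0(b,g)=f\big(b,\;g_+z^{1-\theta}-g_-z^{1-\theta}\big),\qquad z=\max\{|b|,|g|^{1/\theta}\}. \tag{6}$$

*Step 3: the inverse change of variables is DC.* The functions $g_\pm$ and $z$ are convex in $(b,g)$. Near the origin the pairs $(g_\pm,z)$ lie in the convex set

$$\Gamma=\{(y,z):0\le z\le1,\ 0\le y\le z^\theta\}.$$

On $\Gamma$ consider

$$Q(y,z)=yz^{1-\theta},\qquad P(y,z)=\frac{y^{2-\theta}+z^{2-\theta}}{\theta(2-\theta)} .$$

Both are Lipschitz on $\Gamma$, and $P$ is convex. For $y,z>0$ the Hessian of $P-Q$ is

$$(1-\theta)\begin{pmatrix}y^{-\theta}/\theta&-z^{-\theta}\\-z^{-\theta}&z^{-\theta}/\theta+\theta yz^{-1-\theta}\end{pmatrix}.$$

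Its diagonal entries are positive. Its determinant has the sign of

$$\theta^{-2}(y/z)^{-\theta}+(y/z)^{1-\theta}-1,$$

which is positive because one of the two powers of $y/z$ is at least $1$. So $P-Q$ is convex. Extending $P$ and $P-Q$ from $\Gamma$, we see that $Q$ agrees on $\Gamma$ with a DC function on $\mathbb R^2$. Hence (6) is a composition of DC maps, and the induction is complete. □

## 5 The regularity of the optimal trajectory

We first prove the positive results, then give the examples showing that they cannot be improved, and finally consider analytic demands.

In Sections 5.1 and 5.2, $u:\mathbb R\to\mathbb R^n$ has compact support and $x=M\circ u$. Let $L$ be a common Lipschitz constant of $P_1$ and $P_2$. If $u$ is absolutely continuous, we call a time *good* when $u$, $P_1\circ u$ and $P_2\circ u$ are differentiable at it. Almost every time is good.

**Lemma 5.1.** *Let $y=P_j\circ u$ with $j\in\{1,2\}$. Let $\tau<t$ be good, and put $\bar v=(u(t)-u(\tau))/(t-\tau)$. Then*

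$$y'(t)-y'(\tau)\ge-L\big(|u'(t)-\bar v|+|u'(\tau)-\bar v|\big). \tag{7}$$

**Proof:** Choose subgradients $\zeta_t,\zeta_\tau$ of $P_j$ at $u(t),u(\tau)$. The function $y-\zeta_t\cdot u$ has a minimum at $t$, so $y'(t)=\zeta_t\cdot u'(t)$. The same holds at $\tau$. Now use $(\zeta_t-\zeta_\tau)\cdot\bar v\ge0$ and $|\zeta_t|,|\zeta_\tau|\le L$. □

### 5.1 CASE $s<1+1/q$

**Proposition 5.1.** *Let $1\le q\le\infty$, and suppose that $0<s\le1$ or $1<s<1+1/q$. If $u\in W^{s,q}$, then $x\in W^{s,q}$.*

**Proof:** For $s\le1$ this follows from (2). Let $s=1+\sigma$ with $0<\sigma<1/q$. Put $w=(P_j\circ u)'\in L^q$ and $\nu_\pm(h)=\|(\Delta_hw)_\pm\|_q$. Let $\|\cdot\|_{(\varepsilon)}$ be the norm of $L^q((\varepsilon,\infty),h^{-1-\sigma q}dh)$. We must show that $\|\nu_\pm\|_{(0)}<\infty$.

By (7),

$$\nu_-(h)\le2L\int_0^1\|\Delta_{\rho h}u'\|_q\,d\rho .$$

Minkowski's inequality then gives $\|\nu_-\|_{(0)}\le C[u']_{\sigma,q,\mathbb R}$.

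For the positive part we use a doubling argument of Marchaud's type. With $f=\Delta_hw$ and $\tilde f=f(\cdot+h)$, we have

$$f_++\tilde f_+\le(\Delta_{2h}w)_++f_-+\tilde f_- .$$

Since $(f_++\tilde f_+)^q\ge f_+^q+\tilde f_+^q$, this yields

$$2^{1/q}\nu_+(h)\le\nu_+(2h)+2\nu_-(h).$$

For $\varepsilon>0$ the norm $\|\nu_+\|_{(\varepsilon)}$ is finite, and $\|\nu_+(2\,\cdot)\|_{(\varepsilon)}\le2^\sigma\|\nu_+\|_{(\varepsilon)}$. Therefore

$$(2^{1/q}-2^\sigma)\|\nu_+\|_{(\varepsilon)}\le2\|\nu_-\|_{(0)} .$$

Letting $\varepsilon\to0$ finishes the proof. □

### 5.2 CASE $s=1+1/q$

Proposition 5.1 includes the endpoint $(s,q)=(1,\infty)$. In the next two proofs $u'$ is bounded. Since $M$ is homogeneous, we may assume $|u'|_\infty\le1$.

**Proposition 5.2.** *If $u\in W^{2,1}$, then $x\in W^{2,1}$.*

**Proof:** By (7), the bounded function $(P_j\circ u)'(t)+2L\int_{-\infty}^t|u''|$ is nondecreasing on the good times. Hence $x'$ has a representative of bounded variation. Its jump at $t$ has size $\lim_{h\to0}D(t,h)$, which is zero by (4) with $\tau=t$. Thus $x$ is $C^1$, and the measure $x''$ has no atoms.

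It remains to exclude a singular continuous part. Let $E_i=\{t:x(t)=u_i(t)\}$. On the open complement of $\bigcup_iE_i$, the mean $M$ is smooth near $u(t)$, so $x''$ is absolutely continuous there.

The function $w=x'-u_i'$ is continuous and of bounded variation. It vanishes on $E_i$, except possibly at the countably many isolated points of that set. For such a function the coarea formula (Ambrosio et al. (2000)) gives

$$|w'|(B)=\int_{\mathbb R}\#\big(B\cap w^{-1}(y)\big)\,dy$$

for Borel sets $B$. Hence $|w'|(E_i)=0$, and on $E_i$ the measure $x''$ equals $u_i''\,dt$. □

**Proposition 5.3.** *Let $1<q<\infty$ and $1/q<\sigma<1$. If $u\in W^{1+\sigma,q}$, then $x\in W^{1+1/q,q}$.*

**Proof:** We have $D\le2$. For $0<\eta\le2$ put

$$\Omega_\eta=\{(t,h):0<h\le1,\ D(t,h)>\eta\}.$$

All the intervals $[t-h,t+h]$ with $(t,h)\in\Omega_\eta$ lie in one compact interval $J$, independent of $\eta$. We first bound how many of them can be pairwise disjoint.

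Let $t_0<\dots<t_k$ be good times in $J$, and let $J_l=[t_{l-1},t_l]$. By (S2) and Hölder's inequality,

$$\sum_{l=1}^k\operatorname{osc}_{J_l}u'\le C\Big(\sum_l|J_l|\Big)^{\sigma-1/q}\Big(\sum_l[u']_{\sigma,q,J_l}^q\Big)^{1/q}k^{1-\sigma}\le Ck^{1-\sigma}.$$

By (7), the negative increments of $(P_j\circ u)'$ along these times have total size at most $Ck^{1-\sigma}$. The sum of all its increments is bounded, because the function is bounded. So the positive increments obey the same estimate, and

$$\sum_{l=1}^k|x'(t_l)-x'(t_{l-1})|\le Ck^{1-\sigma}.$$

If $D(t,h)>\eta$, then $[t-h,t+h]$ contains two good times at which the values of $x'$ differ by more than $\eta$. If $k$ such intervals are disjoint, it follows that $k\eta\le Ck^{1-\sigma}$, that is, $k\le C\eta^{-1/\sigma}$.

A family of compact subintervals of $J$ with at most $k$ pairwise disjoint members can be pierced by $k$ points. For finite families this follows by repeatedly choosing the leftmost right endpoint, and the general case follows by compactness. Hence there are at most $C\eta^{-1/\sigma}$ times $\tau$ such that every $(t,h)\in\Omega_\eta$ has $|t-\tau|\le h$ for one of them.

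Fix such a $\tau$. For the corresponding pairs $(t,h)$, (4) and (S2) give

$$\eta<C\Big(h^{\sigma-1/q}+\sum_ie\big(|r_i(\tau)|/h\big)\Big).$$

One of the $n+1$ terms must exceed a fixed multiple of $\eta$. This confines $h\in(0,1]$ to a set of $dh/h$-measure at most $C\log(4/\eta)$, whatever the values $r_i(\tau)$. For each $h$, the time $t$ lies in an interval of length $2h$. Summing over $\tau$, we obtain

$$\iint_{\Omega_\eta}\frac{dt\,dh}{h^2}\le C\eta^{-1/\sigma}\log\frac4\eta .$$

Since $1/\sigma<q$,

$$\int_0^1\int_{\mathbb R}D(t,h)^q\,\frac{dt\,dh}{h^2}\le C\int_0^2\eta^{q-1-1/\sigma}\log\frac4\eta\,d\eta<\infty .$$

This is condition (S3) for $s=1+1/q$. □

### 5.3 The limits of regularity

By a modulus of continuity we mean a positive nondecreasing function on $(0,\infty)$ that tends to $0$ at $0$.

**Theorem 5.1.** *Let $1<p<\infty$, $p\ne2$. In each of the following statements there is an instance of $(1_p)$ with three demands, unit weights and a unique solution $x^*$ having the stated properties.*

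i) *Given a modulus of continuity $\varpi$, the demands are in $C^\infty(\bar I)$ and*
$$\sup_{t\ne\tau}\frac{|(x^*)'(t)-(x^*)'(\tau)|}{\varpi(|t-\tau|)}=\infty .$$

ii) *Given $1<q<\infty$, the demands are in $W^{1+1/q,q}$ and $x^*$ is not.*

*In both cases the demands can be chosen independently of $p$.*

**Proof:** We may take $I=(0,3)$ and $N=1$, since further coordinates can be set equal to zero. Let $M$ be the $p$-mean of three numbers with equal weights, and put $\mu(\tau)=M(-1,1,\tau)$. By Proposition 5.2, $\mu$ is $C^1$. It satisfies

$$\phi(\mu+1)+\phi(\mu-1)=\phi(\tau-\mu), \tag{8}$$

so $\mu(0)=0$ and $\kappa:=\mu(1)\in(0,1)$. Suppose that $\mu(\tau)=\kappa\tau$ on $[0,1]$. As $\tau\downarrow0$, the left side of (8) would be asymptotic to $2\theta\kappa\tau$, while the right side would equal $(1-\kappa)^\theta\tau^\theta$. This is impossible since $\theta\ne1$. Therefore $\mu'$ is not constant on $[0,1]$.

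Choose disjoint open intervals $I_j\subset(1/4,3/4)$, $j\geq1$, with centres $t_j$. Choose $\chi_j\in C_c^\infty(I_j)$ equal to $1$ near $t_j$. We shall specify functions $b_j\in C_c^\infty(I_j)$ with $b_j(t)=\varepsilon_j(t-t_j)$ near $t_j$, where $\varepsilon_j>0$. Having done so, we take $\eta_j>0$ so small that both local formulas hold on $J_j=[t_j,t_j+\eta_j]$ and $\|\varepsilon_j\eta_j\chi_j\|_{C^j}\le2^{-j}$. Put

$$b=\sum_jb_j,\qquad c=\sum_j\varepsilon_j\eta_j\chi_j .$$

The function $c$ is $C^\infty$. On $(0,1]$ define $(a_1,a_2,a_3)=(-c,c,b)$. On $(1,2]$ and $(2,3)$ use translates of the other two cyclic permutations of this triple.

Let $x^*=M(a_1,a_2,a_3)$. By symmetry the three distances $\|x^*-a_i\|_p$ are equal, and they are positive. By Proposition 3.1, $x^*$ is optimal for unit weights. Since $b$ and $c$ are linearly independent, the demands are not on a line, and the solution is unique. Homogeneity gives $x^*(t_j+\eta_j\tau)=\varepsilon_j\eta_j\mu(\tau)$, whence

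$$(x^*)'(t_j+\eta_j\tau)=\varepsilon_j\mu'(\tau),\qquad0<\tau<1. \tag{9}$$

i) Take $b_j=\varepsilon_j(t-t_j)\chi_j$, with $\varepsilon_j$ so small that $\|b_j\|_{C^j}\le2^{-j}$. The demands are then $C^\infty$. Require also that $\varpi(\eta_j)\le\varepsilon_j/j$. By (9), the oscillation of the velocity on $J_j$ is at least $j\,\varpi(\eta_j)\operatorname{osc}_{[0,1]}\mu'$. This proves i).

ii) We take $\varepsilon_j=1$ and use the classical fact that a point has zero capacity for $W^{1/q,q}$. Explicitly, let $\chi=\chi_j(t_j+\cdot)$ and $\zeta=(t\chi)'$, and put

$$f_\ell(t)=\frac t\ell\sum_{k=1}^\ell\chi(2^kt),\qquad\text{so that}\qquad f_\ell'(t)=\frac1\ell\sum_{k=1}^\ell\zeta(2^kt).$$

Then $f_\ell(t)=t$ near $0$ and $\|f_\ell\|_{W^{1,q}}\le C/\ell$. From $\|\Delta_h\zeta\|_q\le C\min\{h,1\}$ we get

$$h^{-1/q}\|\Delta_hf_\ell'\|_q\le\frac C\ell\sum_{k=1}^\ell\min\big\{(2^kh)^{1-1/q},(2^kh)^{-1/q}\big\}.$$

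The right side is at most $C/\ell$, and its integral with respect to $dh/h$ is at most $C$. Hence $[f_\ell']_{1/q,q,\mathbb R}^q\le C\ell^{1-q}$, which tends to zero.

Let $b_j=f_\ell(\cdot-t_j)$, with $\ell$ so large that $\|b_j\|_{W^{1+1/q,q}(\mathbb R)}\le2^{-j}$. The demands are then in $W^{1+1/q,q}$. The seminorm $[\,\cdot\,]_{1/q,q}$ is invariant under dilations of time, so (9) gives

$$[(x^*)']_{1/q,q,I}^q\ge\sum_j[(x^*)']_{1/q,q,J_j}^q=\sum_j[\mu']_{1/q,q,(0,1)}^q=\infty .\qquad\square$$

We can now state the classification.

**Theorem 5.2.** *Let $1<p<\infty$, $p\ne2$, $1\le q\le\infty$, $0<s<\infty$ and $s\le\bar s\le\infty$. The following are equivalent.*

a) *For every finite set of demands in $W^{\bar s,q}(I,\mathbb R^N)$ and all positive weights, every solution of $(1_p)$ belongs to $W^{s,q}(I,\mathbb R^N)$.*

b) *Either $s<1+1/q$, or $s=1+1/q$ and at least one of $\bar s>s$, $q=1$, $q=\infty$ holds.*

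**Proof:** That b) implies a) follows from Proposition 3.1, (S1) and Propositions 5.1–5.3.

If $s>1+1/q$, apply Theorem 5.1 i) with $\varpi(h)=1/\log(2+1/h)$. The velocity is then not Hölder continuous, so a) fails by (S2). The only remaining case is $\bar s=s=1+1/q$ with $1<q<\infty$, where a) fails by Theorem 5.1 ii). □

### 5.4 CASE of analytic demands

The demands in Theorem 5.1 i) meet to infinite order, which distinct analytic functions cannot do.

**Theorem 5.3.** *Let $1<p<\infty$, and let the demands be real analytic on a neighbourhood of $\bar I$. If $p$ is an even integer, every solution of $(1_p)$ is analytic. Otherwise every solution belongs to $W^{1+|p-2|,\infty}$. In the latter case there is an instance with at most four demands, all of constant velocity, whose unique solution belongs to no $W^{s,\infty}$ with $s>1+|p-2|$.*

**Proof:** The case $p=2$ is clear. For the positive statements it suffices, as before, to study $x=M\circ u$ with $u$ analytic.

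*Case $p>2$.* If all components of $u$ coincide, then $x=u_1$. Otherwise, near any $t_0\in\bar I$ we can write

$$u(t)=u_1(t)\mathbf 1+(t-t_0)^\ell v(t),$$

where $\ell\geq0$ is an integer, $v$ is analytic, $v_1=0$ and $v(t_0)\ne0$. Then $x=u_1+(t-t_0)^\ell M(v)$.

Since $v(t_0)$ is not diagonal, the implicit function theorem applies there. The function $\phi$ is locally of class $C^{k,\gamma}$, where $k+\gamma=p-1$, $k\ge1$ and $0<\gamma\le1$. It is analytic when $p$ is even. The same is therefore true of $M$ near $v(t_0)$, and of $x$.

For sharpness take $I=(-1,1)$, the demands $-1,1,t$, and $x=\mu$. By Proposition 3.1, $x$ is optimal for the weights $\omega_i=\|x-a_i\|_p^{p-1}$. It is the only solution, since the demands are not on a line. Equation (8) and (2) give first $\mu(t)=O(|t|^\theta)$, and then

$$\mu(t)\sim\frac{\operatorname{sgn}(t)|t|^\theta}{2\theta}\qquad(t\to0).$$

If $\mu\in W^{s,\infty}$ with $s>\theta$, then $\mu$ differs from a polynomial by $o(|t|^\theta)$. This is possible only if $\theta$ is an odd integer, that is, if $p$ is even.

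*Case $p<2$.* The function $x$ is definable in the real field with exponentiation and restricted analytic functions. This structure is o-minimal, and every definable function of one variable is, outside a finite set, piecewise $C^k$ and monotone for any given $k$ (van den Dries and Miller (1994, 1996)). Derivatives of definable functions are definable. So finitely many points cut $\bar I$ into intervals, in whose interiors $x$ is $C^2$ and $x''$ is monotone.

Let $t_0$ be the left endpoint of one of these intervals. Right endpoints are treated in the same way. We normalize $|u'|_\infty\le1$ and use (4) with $\tau=t_0$. Since $\beta=2-p$ and $e(0)=0$, for small $h$ we have

$$D(t_0+h,h)+D(t_0+3h,h)\le Ch^{2-p}.$$

By the mean value theorem, each of $(t_0,t_0+2h)$ and $(t_0+2h,t_0+4h)$ contains a point where $|x''|\le Ch^{1-p}$. By monotonicity the same bound holds at $t_0+2h$. Thus $|x''(t)|\le C|t-t_0|^{1-p}$ near $t_0$. By Proposition 5.2, $x'$ is absolutely continuous, so integration shows that it is Hölder of order $2-p$.

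For sharpness take $I=(-1,1)$ and the demands $t,\,-t,\,t+1,\,t-1$. Let $x$ be their $p$-mean with equal weights. Again it is the unique solution for $\omega_i=\|x-a_i\|_p^{p-1}$. For $t>0$ write $x(t)=t\,\xi(t)$, where $|\xi|\le1$ by (2). The equation defining the mean becomes

$$\phi(\xi-1)+\phi(\xi+1)=2\theta\,t^{1-\theta}(1-\xi)+O(t^{3-\theta}).$$

Hence $\xi\to0$ as $t\downarrow0$, and then $\xi\sim t^{1-\theta}$. So $x(t)\sim t^{3-p}$. Since $3-p$ is not an integer, $x\notin W^{s,\infty}$ for $s>3-p$. □

## 6 Conclusions

Among the exponents $1<p<\infty$, only $p=2$ guarantees a $C^\infty$ optimal trajectory for $C^\infty$ demands. For all the others the Sobolev barrier is the same line $s=1+1/q$. Every class below the line is inherited, and so are its two endpoints. The interior of the line is guaranteed precisely when the demands are assumed strictly smoother. Nothing above it is guaranteed, even for three equally weighted $C^\infty$ demands moving on a line.

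The value of $p$ reappears for analytic demands through the exponent $1+|p-2|$. In that class the guaranteed smoothness is lowest when $p$ is close to, but different from, $2$.

The constants in our estimates depend on the instance through the weights $\lambda_i$, and we have not determined whether they can be chosen independently of those weights. The exponents $p=1$ and $p=\infty$ have not been considered.
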